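# Forbidden Transitions in Bayesian Context Trees: A Sharp Depth Threshold for Entropy Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian Context Trees (BCT) posterior of the entropy rate is known to be consistent for positive Markov chains when the maximal depth is fixed. We determine how fast the depth $D_n$ may grow with the sample size $n$ when some transitions are forbidden. We consider stationary sources on $m$ symbols with exponentially fading memory, whose allowed transitions have probabilities bounded below and form an irreducible, aperiodic, $b$-regular graph, $2\le b<m$. The tree prior is assumed subcritical, as the default prior is. First, the entropy posterior is shown to be almost surely consistent if $D_n\to\infty$ and $D_n\le(1-\epsilon)\log n/\log m_*$. The constant $m_*$ is explicit, and equals $m$ unless $b=2$ and $m\ge28$. Then, if $D_n\ge(1+\epsilon)\log n/\log m_*$ and the information in every possible context decays more slowly than a critical exponential rate, the posterior is shown to converge almost surely to a law with support $[0,\log m]$. This law depends only on the prior and on which transitions are allowed. The failure occurs even though the transition probabilities are learned uniformly and the context tree weighting entropy estimator is consistent. Finally, explicit hidden Markov sources, one of them ternary with six states, show that both the depth threshold and the critical rate are sharp.

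## 1 Introduction

Context-tree models give parsimonious descriptions of discrete time series with long memory. The context tree weighting (CTW) algorithm (Willems et al., 1995) averages over all such models up to a maximal depth $D$, and its normalised code length is an effective estimator of the entropy rate (Gao et al., 2008). Kontoyiannis et al. (2022) developed these ideas into the *Bayesian Context Trees* (BCT) framework.

Papageorgiou and Kontoyiannis (2024) showed that the BCT model posterior is the law of a branching process. They used this to prove posterior consistency, both within and outside the model class, and to define a fully Bayesian entropy estimator: one draws a chain from the posterior and computes its entropy rate. In their experiments this estimator outperforms CTW. Its consistency and asymptotic normality for chains in the model class are proved in Papageorgiou and Kontoyiannis (2023), building on Kontoyiannis (2022).

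These guarantees keep $D$ fixed and assume positive probabilities. For a source with infinite memory, however, $D$ must grow with $n$, and in many applications some transitions never occur. One might expect neither point to matter, since the posterior chooses its own tree and quickly assigns small probabilities to impossible symbols. To our knowledge, the entropy posterior has not been analysed in this setting.

In this work we show that the two features together can make it fail, and we locate the depth at which this begins. We consider sources with exponentially fading memory in which each of the $m$ symbols has exactly $b$ possible successors and predecessors, $2\le b<m$, and we use a subcritical tree prior. The precise assumptions are in Section 2.

The mechanism is as follows. Suppose the posterior has correctly learned that all possible contexts of length $d$ matter. There are about $b^d$ of them, each giving a small probability to a forbidden symbol, so a sampled chain makes forbidden transitions at rate about $b^d/n$. After one such transition it uses contexts that were never observed, whose parameters come from the prior. To return to observed contexts it must make about $d$ allowed transitions in a row. This has probability about $\kappa^d$, where $\kappa\le b/m$ is computed in Section 3. So when $(b/\kappa)^d\gg n$, the sampled chain spends nearly all its time in contexts about which the data say nothing.

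Our main results, in Section 4, make this precise, with $m_*=b/\kappa$. Below depth $\log n/\log m_*$ the entropy posterior is consistent for every source in the class (Theorem 4.2). Above it, if memory decays slowly enough, the posterior converges to a fixed non-degenerate law that does not depend on the probabilities of the allowed transitions (Theorem 4.1). The failure carries over to a sequence of positive chains inside the model class (Corollary 4.1), and it disappears if contexts are weighted by their observed frequencies (Proposition 4.1). Section 5 gives hidden Markov examples on both sides of the transition.

Several ingredients have precedents. Trendelkamp-Schroer et al. (2015) observed that prior counts on impossible transitions distort inference for metastable chains. For full chains of order $D$, the scale $m^D\approx n$ appears in the expansions of Strelioff et al. (2007); see also Knudson and Pillow (2013). Here the tree is selected by the data, and every observed context in it has polynomially many observations. Context tree estimation with growing depth is studied by Csiszár and Talata (2006) and Garivier (2006). Other forms of Bayesian inconsistency appear in Diaconis and Freedman (1986) and Csiszár and Shields (2000), and Shalizi (2009) discusses a posterior that predicts well while misjudging which words are possible. The formula for $\kappa$ is the classical free energy of a multiplicative cascade (Kahane and Peyrière, 1976; Biggins, 1977; Derrida and Spohn, 1988).

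## 2 Bayesian context trees and constrained sources

Let $A=\{0,\ldots,m-1\}$. Words, and pasts $y=(\ldots,y_{-1},y_0)$, are written in time order. Thus the children of a node $s$ are the words $js$, $j\in A$, and the root is the empty word $\lambda$. A model $T$ is a tree in which every internal node has all $m$ children, and $s\in T$ means that $s$ is a leaf. Each leaf carries a probability vector $\theta_s$. We write $s(y)$ for the leaf that is a suffix of $y$, and $\theta(\cdot|y)=\theta_{s(y)}$.

Logarithms are natural, $h$ is Shannon entropy, and $\|\cdot\|$ is the $\ell_1$ norm. Positive constants $c,C$ may change from line to line.

**Prior.** Starting from the root, each node at depth less than $D$ independently becomes a leaf with probability $\beta\in(0,1)$, and otherwise receives $m$ children. Nodes at depth $D$ are leaves. The $\theta_s$ are independent $\mathrm{Dir}(1/2,\ldots,1/2)$ vectors. We assume throughout that the prior is *subcritical*,
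$$m(1-\beta)<1. \tag{2.1}$$
The default value $\beta=1-2^{1-m}$ satisfies (2.1) for all $m\ge3$.

**Posterior.** Given $X_{-D+1}^n$, let $a_s(j)$ be the number of times $1\le t\le n$ at which $X_t=j$ is preceded by $s$. Put $M_s=\sum_ja_s(j)$ and
$$P_{e,s}=\frac{\prod_j\prod_{i=0}^{a_s(j)-1}(i+1/2)}{\prod_{i=0}^{M_s-1}(i+m/2)},\qquad \ell_s=\sum_ja_s(j)\log\frac{a_s(j)}{M_s}.$$
We use the standard bounds (Krichevsky and Trofimov, 1981; Papageorgiou and Kontoyiannis, 2024, Lemma 4.1),
$$\ell_s-\tfrac{m-1}{2}\log n-\log m\le\log P_{e,s}\le\ell_s. \tag{2.2}$$

We also use the branching representation (Papageorgiou and Kontoyiannis, 2024, Proposition 3.2) in the following form. Given that $s$ is a node, the subtree $S$ rooted at $s$ is independent of the rest of the tree, with posterior law
$$\frac{\pi(S)\prod_{u\in S}P_{e,u}}{P_{w,s}},\qquad P_{w,s}=\sum_S\pi(S)\prod_{u\in S}P_{e,u}, \tag{2.3}$$
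where $\pi(S)$ is its prior law. In particular, a node with $|s|<D$ is a leaf with probability $\beta P_{e,s}/P_{w,s}$. Given $T$, the $\theta_s$ are independent $\mathrm{Dir}(a_s+1/2)$ vectors.

A sampled chain $(T,\theta)$ has positive parameters, so it has a unique stationary law $\nu$. Its entropy rate is
$$H(T,\theta)=\int h(\theta(\cdot|y))\,d\nu(y).$$
The *entropy posterior* is the posterior law of $H(T,\theta)$.

**Sources.** Fix a set $G\subset A\times A$ of *allowed* pairs; all other pairs are *forbidden*. Assume that the directed graph $G$ is irreducible and aperiodic, and that every symbol has exactly $b$ successors and $b$ predecessors, where $2\le b<m$. For example, $G$ may forbid only the immediate repetition of a symbol. A word or past is *legal* if all its consecutive pairs are allowed.

A *$G$-source* is a stationary process with legal paths whose transition probabilities $g(j|x)$, defined for all legal pasts $x$, satisfy the following for some $p>0$ and $\rho\in(0,1)$:

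- **(A1)** $g(j|x)\ge p$ if $(x_0,j)\in G$, and $g(j|x)=0$ otherwise.
- **(A2)** $\|g(\cdot|x)-g(\cdot|x')\|\le C\rho^k$ whenever $x$ and $x'$ share their last $k$ symbols.

Write $\mu$ for its law and $\bar H=\int h(g(\cdot|x))\,d\mu(x)$ for its entropy rate. For legal $s$, let $X$ and $J$ be the symbols that follow and precede $s$, and define
$$w(s)=\mu(s)\,I(X;J|s).$$
This is the gain in log-likelihood per observation from splitting $s$, which also governs the fixed-depth analysis of Papageorgiou and Kontoyiannis (2024).

From now on, $D=D_n$ is a deterministic sequence with $D_n\to\infty$. A statement holds *with high probability* (w.h.p.) if, for almost every realisation of the source, its posterior probability tends to 1.

## 3 A branching process on the unseen contexts

### 3.1 The limiting model

A *gate* is an illegal word whose only forbidden pair is its first one. Every illegal word or past has exactly one gate as a suffix. Consider the following construction:

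- Give each illegal word $u$ a coin, showing "stop" with probability $\beta$, and a vector $\vartheta_u\sim\mathrm{Dir}(1/2,\ldots,1/2)$, all independently. Call this collection the *environment*.
- Make every legal word an internal node.
- Below each gate, make a node a leaf if its coin shows "stop", and otherwise add its children.
- Output the resulting tree $T_G$, with parameters $\vartheta_s$ at its leaves.

By (2.1), the subtree at each gate is a.s. finite, so every illegal past has a leaf. Call a stationary law *admissible* if the past is a.s. illegal and the next symbol has conditional law $\vartheta_{s(y)}$.

**Proposition 3.1.** *Under (2.1), almost every environment has exactly one admissible law $\nu_G$. The distribution $\Lambda$ of its entropy rate $H_G$ has support $[0,\log m]$.*

The proof is in Section A of the supplementary material. Note that $\Lambda$ depends only on $G$ and $\beta$.

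### 3.2 Return probabilities

Let $V$ be the set of pasts that end in a forbidden pair. For a chain with stationary law $\nu$, let $U_k=\nu(X_1^k\text{ is legal})$. Let $R_k(y)$ be the probability that, started from $y\in V$, its first $k$ transitions are all allowed. By stationarity,
$$U_k-U_{k+1}=\int_VR_{k-1}\,d\nu,\qquad k\ge1. \tag{3.1}$$

To control $R_k(y)$ uniformly in $y$, fix an integer $r$ and a word $z$ of length $r+2$ that ends in a forbidden pair $z_{-1}z_0$. The words $v$ such that $z_0v$ is legal form a $b$-ary tree, in which $v$ has children $vj$.

Call $v$ *marked* if none of the $r+1$ illegal suffixes of $zv$ has a "stop" coin. This has probability $q=(1-\beta)^{r+1}$. If $v$ is unmarked, give the edge from $v$ to $vj$ the weight $\vartheta_u(j)$, where $u$ is the shortest of these suffixes with a "stop" coin. Different vertices involve different gates $z_{-1}z_0v$, so their marks and weight vectors are independent.

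Let $Z_k^+(z)$ be the sum, over paths of length $k$ from the root, of the product of the weights, where edges leaving a marked vertex have weight 1. Define $Z_k^-(z)$ in the same way, with weight 0 on those edges. In the model $T_G$, for every $y$ ending in $z$,
$$Z_k^-(z)\le R_k(y)\le Z_k^+(z).$$

Define
$$\varphi(t)=\log\big(b\,\mathbb E[\vartheta_u(0)^t]\big)=\log\frac{b\,\Gamma(t+1/2)\Gamma(m/2)}{\Gamma(1/2)\Gamma(t+m/2)},$$
and
$$\kappa=\min_{0<t\le1}e^{\varphi(t)/t},\qquad m_*=b/\kappa.$$
Taking $t=1$ gives $\kappa\le b/m$, so $m_*\ge m$.

**Lemma 3.1.** *Let $0<\kappa_-<\kappa<\kappa_+$. For all sufficiently large $r$,*
$$\Xi:=\max_z\sup_k\frac{Z_k^+(z)}{\kappa_+^k}<\infty\quad\text{a.s.},\qquad\limsup_{k\to\infty}\mathbb P\big(Z_k^-(z)<\kappa_-^k\big)\le2q.$$
*Moreover, $m_*=m$ if and only if $b\ge3$ or $m\le27$.*

This is also proved in Section A.

### 3.3 Sampling from the posterior

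Illegal words never occur in the data. So, by (2.3), a posterior sample can be generated in two independent stages. First draw its *legal part*, namely the legal nodes and the parameters of the legal leaves. Then, below each gate whose parent is internal, use the environment, except that nodes at depth $D_n$ are always leaves.

For $z$ and $v$ as above, call $v$ *exposed* if $z_0v$ is an internal node of the sample. Let $y$ be any past ending in $z$.

- If $v$ is not exposed, then $s(yv)$ is a legal leaf that does not depend on $y$.
- If $v$ is exposed and unmarked, then $s(yv)$ is an illegal leaf that does not depend on $y$. When $|zv|\le D_n$, it is the word $u$ of Section 3.2.

In the second case the depth limit may replace $u$ by a shorter word with the same gate. This does not change the joint law of the marks and weights at exposed vertices, given the legal part.

## 4 Theoretical results

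### 4.1 The depth threshold

Our first theorem describes the failure of the entropy posterior.

**Theorem 4.1.** *Assume (2.1), and let the data come from a $G$-source with $w(s)\ge c\,\omega^{|s|}$ for all legal $s$, where $1/m_*<\omega<1$. If*
$$\liminf_{n\to\infty}\frac{D_n}{\log n}>\frac1{\log m_*},$$
*then the entropy posterior converges weakly to $\Lambda$, almost surely.*

In particular, the posterior mean has the same limit for all such sources. The limit law also gives positive probability to values above $\log b$, which no $G$-source can attain.

The second theorem shows that reversing either inequality restores consistency.

**Theorem 4.2.** *Assume (2.1) and $D_n\to\infty$, and let the data come from a $G$-source. Suppose that at least one of the following holds:*

*(a) $\limsup_nD_n/\log n<1/\log m_*$;*

*(b) $w(s)\le C\omega^{|s|}$ for all legal $s$, where $0<\omega<1/m_*$.*

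*Then the entropy posterior converges weakly to the point mass at $\bar H$, almost surely.*

Both proofs rest on two lemmas. For a nonempty legal leaf $s$, let $e_s$ be the total probability that $\theta_s$ gives to forbidden successors. The first lemma, proved in Section B, describes the legal part of a posterior sample.

**Lemma 4.1.** *For every $G$-source and every $D_n\to\infty$, there is an $\epsilon>0$ such that the following hold w.h.p.*

*(i) The root is internal. Every legal node has $n\mu(s)\ge n^\epsilon$ and $1/2\le M_s/(n\mu(s))\le2$. Every legal leaf has $e_s\le n^{-\epsilon/3}$.*

*(ii) $\sup_x\|\theta(\cdot|x)-g(\cdot|x)\|=o(1)$, where the supremum is over all legal pasts.*

*(iii) If $w(s)\ge c\,\omega^{|s|}$ for all legal $s$, and $a<\min\{1/\log(1/\omega),\liminf_nD_n/\log n\}$, then all legal words of length at most $a\log n$ are internal nodes.*

*(iv) If $w(s)\le C\omega^{|s|}$ for all legal $s$, with $0<\omega<1/b$, then all legal nodes have depth at most $\log n/\log(1/\omega)+O(1)$.*

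Word probabilities decay exponentially with length (Lemma B.1). So, by (i), we can fix $L=\lceil C\log n\rceil$ such that w.h.p. all legal nodes have depth at most $L/2$. The second lemma gives the rate at which the sampled chain leaves the legal words.

**Lemma 4.2.** *Let $d=d_n\to\infty$. If w.h.p. all legal nodes have depth at most $d$, then w.h.p.,*
$$U_{2L}-U_{2L+1}\le n^{-1+o(1)}b^d. \tag{4.1}$$
*If w.h.p. all legal words of length at most $d$ are internal, then w.h.p.,*
$$U_{2L}-U_{2L+1}\ge n^{-1+o(1)}b^d\,U_L. \tag{4.2}$$

*Proof.* The left-hand side is the $\nu$-probability that $X_1^{2L}$ is legal and the next transition is forbidden. Condition on the past $y$ at time $L$, and suppose its last $L$ symbols are legal. Choose a legal past $x$ with the same last $L$ symbols. Along any legal continuation, $x$ and $y$ use the same leaves.

By Lemma 4.1(ii) and (A1), the probability of each legal continuation of length $L$ is $(1+o(1))^L=n^{o(1)}$ times its probability under the source started from $x$. Under the source, the continuation ends in the legal leaf $s$ with probability $(1+o(1))\mu(s)$, by Lemma B.1(a) and since $|s|\le L/2$. These estimates are uniform, so
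$$U_{2L}-U_{2L+1}=n^{o(1)}\,U_L\sum_{s\in T\text{ legal}}\mu(s)e_s.$$

Given $T$, the $e_s$ are independent $\mathrm{Beta}((m-b)/2,M_s+b/2)$ variables. By Lemma 4.1(i), each summand has mean between $c/n$ and $C/n$, and variance at most $C/n^2$. Let $N$ be the number of legal leaves. In the first case $N\le mb^{d-1}$, and by Markov's inequality the sum is w.h.p. at most $N(\log n)/n$. In the second case $N\ge b^d\to\infty$, and by Chebyshev's inequality it is w.h.p. at least $cN/n$. ∎

### 4.2 Convergence to the limiting law

*Proof of Theorem 4.1.* Choose $a>1/\log m_*$ satisfying the condition of Lemma 4.1(iii), and let $d=\lfloor a\log n\rfloor$. Choose $\kappa_+\in(\kappa,1)$ with $a\log(b/\kappa_+)>1$, and take $r$ as in Lemma 3.1.

Fix a realisation of the source for which Lemmas 4.1 and 4.2 hold. Generate the posterior samples for all $n$ from one environment, and write $\nu_n$ for their stationary laws. We show that $H(T,\theta)\to H_G$ in probability. Every subsequence has a further subsequence along which the failure probabilities in the two lemmas are summable. It suffices to prove a.s. convergence along such a subsequence, so we may assume that their conclusions hold for all large $n$.

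Every $v$ with $|v|<d$ is then exposed and has $|zv|\le D_n$. Since $R_k$ is nonincreasing in $k$,
$$\sup_{y\in V}R_k(y)\le\Xi\,\kappa_+^{\min(k,d)},$$
where $\Xi$ does not depend on $n$. Also $d\le L/2$. Combining (3.1) at $k=2L$ with (4.2) gives
$$U_L\le\Xi\,n^{1+o(1)}(\kappa_+/b)^d\to0.$$
Summing (3.1) from $k$ to $L-1$ now gives, for each fixed $k$,
$$U_k\le\frac{\Xi\kappa_+^{k-1}}{1-\kappa_+}+L\,\Xi\kappa_+^d+U_L=\frac{\Xi\kappa_+^{k-1}}{1-\kappa_+}+o(1). \tag{4.3}$$

Hence any weak limit of $\nu_n$ is stationary and gives zero probability to legal pasts. Each leaf $s$ of $T_G$ is eventually a leaf of the sample, with the same parameters. So the identities $\nu_n(usj)=\nu_n(us)\vartheta_s(j)$, for words $u$ and symbols $j$, pass to the limit. Every weak limit is therefore admissible, and $\nu_n\to\nu_G$ by compactness and Proposition 3.1.

Finally, the pasts whose last $k$ symbols are not legal use only finitely many leaves of $T_G$. Their contribution to $H(T,\theta)$ converges to their contribution to $H_G$. The remaining pasts contribute at most $U_k\log m$. Letting $k\to\infty$ in (4.3) completes the proof. ∎

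### 4.3 Posterior consistency

Here the legal part of the tree may have any shape, so exposed and unexposed steps can alternate. We remove the unexposed steps by averaging.

*Proof of Theorem 4.2.* By (a), or by (b) and Lemma 4.1(iv), there is an $a\in(0,1/\log m_*)$ such that w.h.p. all legal nodes have depth at most $d=\lfloor a\log n\rfloor$. Choose $\kappa_-<\kappa$ with $a\log(b/\kappa_-)<1$.

**Step 1: returns are likely enough.** We claim that w.h.p.,
$$\inf_{y\in V}R_{2L-1}(y)\ge\kappa_-^d/4. \tag{4.4}$$
Condition on a legal part that satisfies the depth bound and Lemma 4.1(i). Fix a large $r$ and a word $z$ as in Section 3.2. At exposed vertices use the sample's transition probabilities as weights, replaced by 0 if the vertex is marked. At every other vertex use the sample's probabilities of the $b$ allowed symbols, normalised to sum to 1.

Let $Y$ be the resulting sum over paths of length $2L-1$. For large $n$ and all $y$ ending in $z$,
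$$R_{2L-1}(y)\ge(1-n^{-\epsilon/3})^{2L}\,Y\ge Y/2.$$

At each unexposed vertex, independently select one outgoing edge according to the normalised probabilities. Give it weight 1, and give the other outgoing edges weight 0. If $\sigma$ denotes these selections and $Y^\sigma$ the new sum, then $Y=\mathbb E_\sigma Y^\sigma$.

Fix $\sigma$, delete the unselected branches and contract the selected edges. What remains is a tree of depth at most $d$, in which each internal vertex has $b$ children and independent weights distributed as in $Z^-$. The weights at a vertex sum to at most 1, so completing this tree to depth $d$ with fresh weights can only decrease the sum. Therefore $Y^\sigma$ stochastically dominates $Z_d^-$.

If $Y<\kappa_-^d/2$, then Markov's inequality gives $\mathbb P_\sigma(Y^\sigma<\kappa_-^d)\ge1/2$. Since $\sigma$ is independent of the environment,
$$\mathbb P(Y<\kappa_-^d/2)\le2\,\mathbb P(Z_d^-<\kappa_-^d).$$
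By Lemma 3.1 and a union bound over $z$, the probability that (4.4) fails has limit superior at most $4m^{r+2}(1-\beta)^{r+1}$. This tends to zero as $r\to\infty$, by (2.1), which proves the claim.

**Step 2: forbidden transitions are rare.** By (3.1), (4.1) and (4.4), w.h.p.,
$$\nu(V)\le n^{-1+o(1)}(b/\kappa_-)^d\le n^{-c}.$$
Hence $1-U_L\le L\nu(V)\to0$.

**Step 3: the entropy converges.** Fix $k$, and start the sampled chain from a past whose last $L$ symbols are legal. By Lemma 4.1(ii), the law of its next $2k$ symbols is within $o(1)$, in total variation, of the law under the source started from a matching legal past. By Lemma B.1(a), the word $s$ formed by the last $k$ of these symbols has law within $C\gamma^k+o(1)$ of $\mu$, where $\gamma<1$. If the continuation is legal, the transition vector used next is within $C\rho^k+o(1)$ of $\mu(\cdot|s)$.

Since $U_L\to1$, $\nu$ is stationary and $h$ is uniformly continuous, it follows that
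$$\Big|H(T,\theta)-\sum_{|s|=k}\mu(s)h(\mu(\cdot|s))\Big|\le\delta_k+o(1),$$
where $\delta_k\to0$ as $k\to\infty$. The sum tends to $\bar H$, which completes the proof. ∎

### 4.4 Other estimators and positive chains

Lemma 4.1(ii) holds on both sides of the threshold, so the failure comes entirely from the stationary law of the sampled chain. It can be avoided by weighting the leaves by their observed frequencies, in the spirit of Kennel et al. (2005).

**Proposition 4.1.** *For every $G$-source and every $D_n\to\infty$, the posterior law of*
$$\widetilde H(T,\theta)=\sum_{s\in T}\frac{M_s}{n}\,h(\theta_s)$$
*converges weakly to the point mass at $\bar H$, a.s. The CTW estimate $-\frac1n\log P_{w,\lambda}$ also converges a.s. to $\bar H$.*

*Proof.* We have $\widetilde H=\frac1n\sum_th(\theta(\cdot|X_{-\infty}^{t-1}))$, so the first claim follows from Lemma 4.1(ii) and the ergodic theorem.

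The second claim is the usual universality of CTW (cf. Willems, 1998). The ratio $P_{w,\lambda}/\prod_tg(X_t|X_{-\infty}^{t-1})$ has mean at most 1, so it is eventually below $n^2$, a.s. Hence the limit inferior of the estimate is at least $\bar H$. Keeping only the complete tree of depth $k$ in (2.3) and using (2.2), the limit superior is at most $H(X_1|X_{-k+1}^0)$, which tends to $\bar H$. ∎

Assuming positivity does not give guarantees that are uniform over the model class.

**Corollary 4.1.** *Assume (2.1), take a source as in Theorem 4.1, and let $D_n=\lceil C\log n\rceil$ with $C$ large. There are Markov chains $X^{(n)}$ of order $D_n$, with strictly positive transition probabilities and entropy rates tending to $\bar H$, with the following property. Given $n$ observations from $X^{(n)}$ and an initial context drawn from $\mu$, the entropy posterior converges to $\Lambda$ and the CTW estimate converges to $\bar H$, both in probability.*

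*Proof.* Use the transition probabilities $(1-n^{-2})\mu(j|s)+n^{-2}/m$, where $s$ is the longest legal suffix of the past with $|s|\le D_n$. Forbidden transitions have probability at most $n^{-2}$. So Step 3 above, with $D_n$ in place of $L$, shows that the entropy rates tend to $\bar H$.

By (A2), the observations can be coupled with those of the source so that they differ with probability $O(n\rho^{D_n}+n^{-1})=o(1)$. Now apply Theorem 4.1 and Proposition 4.1. ∎

## 5 A hidden Markov example

**The source.** Let $m\ge3$ and $\tau,\eta\in(0,1)$. Let $\{S_t\}$ be a stationary Markov chain on $\{-1,1\}$ that keeps its value with probability $(1+\tau)/2$. Independently for each $t$, let $Y_t=S_t$ with probability $(1+\eta)/2$, and $Y_t=-S_t$ otherwise. With $X_0$ uniform and independent of these variables, set
$$X_t=X_{t-1}+(3+Y_t)/2\pmod m,\qquad t\in\mathbb Z.$$
Then $\{X_t\}$ is a function of the $2m$-state chain $\{(S_t,X_t)\}$. Its steps are 1 or 2, so $b=2$. The graph $G$ is irreducible, and it is aperiodic because it has cycles of lengths $m$ and $m-1$.

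**Its memory.** If the next hidden state has conditional mean $\xi$, then the next value of $Y$ equals $y$ with probability $(1+\eta y\xi)/2$, and $\xi$ is updated to
$$f_y(\xi)=\tau\,\frac{\xi+\eta y}{1+\eta y\xi}\in[-\tau,\tau].$$
In the coordinate $\operatorname{artanh}\xi$, the fraction is a translation and multiplication by $\tau$ is a $\tau$-contraction. So (A1) and (A2) hold, with $p=(1-\eta)/2$ and $\rho=\tau$. Also,
$$f_y'(\xi)=\frac{\tau(1-\eta^2)}{(1+\eta y\xi)^2}\ge\tau\,\frac{1-\eta}{1+\eta}.$$

A legal word $s$ of length $k\ge1$ determines $k-1$ values of $Y$, so $m\mu(s)$ lies between $((1-\eta)/2)^{k-1}$ and $((1+\eta)/2)^{k-1}$. The values of $\xi$ at its two legal children are the images of $\pm\tau\eta$ under the same composition of $k-1$ maps $f_y$. Let $\Delta_s$ be their difference. By Lemma B.1(b), Pinsker's inequality and the $\chi^2$ bound on relative entropy, $w(s)$ is within constant factors of $\mu(s)\Delta_s^2$. Therefore,
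$$c\left[\frac{\tau^2(1-\eta)^3}{2(1+\eta)^2}\right]^{k}\le w(s)\le C\left[\frac{\tau^2(1+\eta)}2\right]^{k}. \tag{5.1}$$
Since $w(\lambda)>0$, this also holds for $k=0$.

**A ternary source.** Take $m=3$, so that the only constraint is that no symbol is immediately repeated. With $\tau=0.95$ and $\eta=0.05$, the left bracket in (5.1) exceeds $0.35>1/3$. Under the default prior, the entropy posterior is therefore consistent for $D_n=\lfloor(1-\epsilon)\log_3n\rfloor$, $0<\epsilon<1$. It converges to $\Lambda$ for every sequence $D_n\ge(1+\epsilon)\log_3n$.

**Sharpness.** Both brackets in (5.1) tend to $\tau^2/2$ as $\eta\to0$. For any $m\ge3$ and small enough $\eta$, Theorem 4.1 applies if $\tau^2>2/m_*$, and Theorem 4.2(b) applies if $\tau^2<2/m_*$. So the depth constant $1/\log m_*$ and the critical rate $1/m_*$ cannot be improved in either theorem. Also, for any fixed $\tau$ and $\eta$, Theorem 4.1 applies once $m$ is large enough.

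## 6 Concluding remarks

For the constrained sources and subcritical priors considered here, consistency of the BCT entropy posterior extends to depths just below $\log n/\log m_*$, and in general no further. Beyond that depth, the posterior can be accurate after every past that the source can produce, while its entropy rate is determined by the prior on the remaining contexts. Weighting leaves by their observed frequencies restores consistency, and avoids computing a stationary distribution.

The results are asymptotic, and do not imply that any published estimate is inaccurate. They leave open the behaviour at the threshold itself, and the behaviour above it for sources that satisfy neither bound on $w$. Irregular constraints, including those on binary alphabets, are also not covered.

# Supplementary material

## A Proofs of results from Section 3

### A.1 Proof of Lemma 3.1

The two bounds follow the standard fractional moment and embedded branching process arguments for cascades. We drop $z$ from the notation.

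**Upper bound.** Let $t_*\in(0,1]$ attain the minimum in the definition of $\kappa$. Since $x\mapsto x^{t_*}$ is subadditive,
$$\mathbb E[(Z_k^+)^{t_*}]\le(\kappa^{t_*}+bq)^k.$$
For small $q$, the series $\sum_k(Z_k^+/\kappa_+^k)^{t_*}$ therefore has finite mean. There are finitely many $z$, so $\Xi<\infty$ a.s.

**Lower bound.** Let $x$ be the probability that $\liminf_kk^{-1}\log Z_k^-\le\log\kappa_-$. If the root is unmarked, this event implies the corresponding event for each child. Hence $x\le q+(1-q)x^2$, so either $x=1$ or $x\le q/(1-q)\le2q$. It remains to exclude $x=1$ for small $q$.

The function $\varphi(t)-t\varphi'(t)$ is strictly decreasing. It is positive on $(0,t_*)$, and vanishes at $t_*$ if $t_*<1$. So, whether or not $t_*=1$,
$$\varphi(t)+(1-t)\varphi'(t)\to\log\kappa\qquad\text{as }t\uparrow t_*.$$
Fix $t\in(0,t_*)$ for which this expression exceeds $\log\kappa_-$.

Call a path of length $l$ *good* if its weight in $Z^-$ is at least $e^{l\varphi'(t)}$. By Cramér's theorem, the mean number of good paths from the root is
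$$\zeta=(1-q)^l\exp\{l(\varphi(t)-t\varphi'(t))+o(l)\}.$$
Fix $l$ large enough that, for all small $q$, we have $\zeta>1$ and $\zeta e^{l\varphi'(t)}>\kappa_-^l$.

Concatenations of good paths form a Galton–Watson process with bounded offspring and mean $\zeta$. With positive probability, its $i$th generation has size at least a positive multiple of $\zeta^i$ for all $i$. On that event, $Z_{il}^-$ is at least a positive multiple of $(\zeta e^{l\varphi'(t)})^i$. Since $Z_k^-$ is nonincreasing in $k$, this gives $x<1$.

**The value of $m_*$.** We have $m_*=m$ exactly when $\varphi(1)\ge\varphi'(1)$. In terms of the digamma function $\psi$, this reads
$$\psi(m/2+1)-\log(m/2)\ge\psi(3/2)-\log(b/2).$$
By the usual Stirling bounds, the left-hand side lies between $1/m-1/(3m^2)$ and $1/m$. Also $\psi(3/2)=0.03648\ldots$. For $b\ge3$ the right-hand side is negative. For $b=2$ the left-hand side exceeds $0.0365$ if $m\le27$, and is below $0.0358$ if $m\ge28$. ∎

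### A.2 Proof of Proposition 3.1

Fix $\kappa_+\in(b/m,1)$. Take $r$ large enough for Lemma 3.1 and for $b/m+bq<1$.

**Existence.** Truncate $T_G$ by turning the legal words of length $l$ into leaves with uniform parameters. This gives a finite model with positive parameters, so $U_k\to0$ for its stationary law. From a past in $V$, the first $l-1$ steps of a legal continuation are as in $T_G$, and each later step is allowed with probability $b/m$. So $\sup_VR_k\le\Xi\kappa_+^k$ for all $k$, and (3.1) gives
$$U_k\le\Xi\kappa_+^{k-1}/(1-\kappa_+), \tag{A.1}$$
uniformly in $l$. Any weak limit $\nu$ of these stationary laws, as $l\to\infty$, satisfies (A.1) and
$$\nu(usj)=\nu(us)\vartheta_s(j) \tag{A.2}$$
for all leaves $s\in T_G$, words $u$ and symbols $j$. It is therefore admissible.

**Uniqueness.** Let $\nu$ be admissible. By the strong law for martingales with bounded increments, the limiting word frequencies of almost every path satisfy (A.2). So almost every ergodic component of $\nu$ is admissible, and it suffices to compare two ergodic admissible laws $\nu$ and $\nu'$. Both satisfy (A.1), by (3.1).

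The subtree at a gate has height at least $i$ with probability at most $(m(1-\beta))^i$, and there are at most $m^k$ gates of length $k$. By (2.1) and the Borel–Cantelli lemma, there is a.s. a finite $C'$ such that every gate of length $k$ has a subtree of height at most $C'k$. Together with (A.1), this gives $\int|s(y)|\,d\nu<\infty$.

By stationarity and Borel–Cantelli, $|s(X_{-\infty}^t)|\le t$ for all large $t$, $\nu$-a.s. So the leaves used at times $t\ge0$ together involve only finitely many symbols of $X_{-\infty}^0$.

For a word $u$, let $\Omega_u$ be the set of futures $v$ such that $uv_1^t$ has a leaf as a suffix for every $t\ge0$. Given that the past ends in $u$, the restriction to $\Omega_u$ of the law of the future is determined by the environment alone. By the previous paragraph, this restriction is nonzero for some $u$. All parameters are positive, so both $\nu$ and $\nu'$ give $u$ positive probability. Their laws for the future are thus not mutually singular, and the ergodic theorem gives $\nu=\nu'$.

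**Support.** Fix $h_0\in(0,\log m]$ and $\delta\in(0,1/(2m))$. For each symbol $i$, choose a positive probability vector $p_i$ with entropy $h_0$ whose largest entry is at a forbidden successor of $i$. Let $E_k$ be the event that every gate of length at most $k+1$ has a "stop" coin and a vector within $\delta$ of $p_i$, where $i$ is its last symbol. This event has positive probability, and for $l\ge k$,
$$\mathbb E[Z_l^+(z)\mid E_k]\le\Big(1-\frac1{2m}\Big)^k\Big(\frac bm+bq\Big)^{l-k}.$$
By (3.1), $U_{k+1}\le\sum_{l\ge k}\sum_zZ_l^+(z)$, so $\mathbb E[U_{k+1}\mid E_k]\to0$.

On $E_k$, outside a set of pasts of measure $U_{k+1}$, the transition vector is within $\delta$ of some $p_i$. Taking $\delta$ small and $k$ large shows that $H_G$ lies in any given neighbourhood of $h_0$ with positive probability. The support is closed, so it also contains 0. ∎

## B Proof of Lemma 4.1

### B.1 Properties of the source

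Write $\mathbb P_x$ for the law of the source started from the legal past $x$.

**Lemma B.1.** *For every $G$-source there is a $\gamma\in(0,1)$ such that the following hold.*

*(a) $|\mathbb P_x(X_{k+1}^{k+|s|}=s)-\mu(s)|\le C\gamma^k\mu(s)$ for all $x$, $s$ and $k$.*

*(b) $c\mu(s)\le\mu(js)\le(1-c)\mu(s)$ whenever $js$ is legal.*

*(c) Fix $C_0$ and $K$. If $f$ takes values in $[0,1]$ and depends on the last $C_0\log n$ symbols, then with probability $1-O(n^{-K})$, uniformly in $f$,*
$$\Big|\sum_{t=1}^nf(X_{-\infty}^t)-n\mathbb Ef\Big|\le(\log n)^3\big(\sqrt{n\mathbb Ef}+1\big).$$

*Proof.* Let $\mathcal Lf(x)=\sum_jg(j|x)f(xj)$. Let $\|f\|_\rho=\sup|f|+\sup_k\rho^{-k}\mathrm{var}_kf$, where $\mathrm{var}_kf$ is the largest difference of $f$ between legal pasts sharing their last $k$ symbols. Under (A1) and (A2), the Ruelle–Perron–Frobenius theorem (Parry and Pollicott, 1990, Theorem 2.2) gives
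$$\sup_x\Big|\mathcal L^kf(x)-\int f\,d\mu\Big|\le C\gamma^k\|f\|_\rho.$$

For a nonempty legal $s$, take $f(x)=\mathbb P_x(X_1^{|s|}=s)$, which is positive exactly when $x_0s$ is legal. By (A1) and (A2), the ratio of two positive values of $f$ is at most $C$, and at most $e^{C\rho^k}$ if the pasts share $k\ge1$ symbols. Every symbol has positive probability, so the positive values of $f$ lie between $c\mu(s)$ and $C\mu(s)$, and $\|f\|_\rho\le C\mu(s)$. This proves (a).

Integrating $f$ over $\{x_0=j\}$ gives the lower bound in (b). The upper bound follows because $s$ has at least two legal children.

For (c), split the times into $l=\lceil C_1\log n\rceil$ residue classes. By (a), if $C_1$ is large, the terms in one class have joint law at most twice the product of their marginals. Apply Bernstein's inequality in each class, with failure probability $O(n^{-K-1})$. The deviations add up to $O(\sqrt{ln\,\mathbb Ef\log n}+l\log n)$. ∎

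Fix $\epsilon>0$. By (b), the words with $n\mu(s)\ge1$ have length $O(\log n)$, so there are $O(n\log n)$ of them. By (c) and Borel–Cantelli, almost surely, uniformly over all $s$ with $n\mu(s)\ge n^\epsilon$,
$$M_s=(1+o(1))\,n\mu(s),\qquad\Big\|\frac{a_s}{M_s}-\mu(\cdot|s)\Big\|=O\Big(\frac{(\log n)^3}{\sqrt{n\mu(s)}}\Big). \tag{B.1}$$

### B.2 Internal nodes and leaves

**Lemma B.2.** *Fix $\epsilon>0$. W.h.p., every legal $u$ with $|u|<D_n$ and $nw(u)\ge n^\epsilon$ is an internal node.*

*Proof.* Since $w(u)\le\mu(u)\log m$, we can apply (B.1), with $\epsilon/2$, to $u$ and its legal children. The nonzero entries of $\mu(\cdot|u)$ are bounded below. So the $\chi^2$ bound on relative entropy gives a legal child $ju$ with
$$\|\mu(\cdot|ju)-\mu(\cdot|u)\|^2\ge\frac{c\,w(u)}{\mu(u)}\ge\frac{c\,n^\epsilon}{n\mu(u)}.$$
This dominates the squared sampling error in (B.1). By Pinsker's inequality,
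$$\sum_i\ell_{iu}-\ell_u\ge\frac{M_{ju}}2\Big\|\frac{a_{ju}}{M_{ju}}-\frac{a_u}{M_u}\Big\|^2\ge c\,n^\epsilon.$$

Let $s$ be any suffix of $u$, and let $S$ be the smallest subtree rooted at $s$ in which $u$ is internal. It has $O(\log n)$ nodes, so $\pi(S)\ge n^{-C}$. Splitting a node never decreases the maximised log-likelihood. Hence (2.2) and (2.3) give
$$\log(P_{w,s}/P_{e,s})\ge c\,n^\epsilon-O((\log n)^2).$$
So $s$ is a leaf with posterior probability at most $\exp(-cn^\epsilon)$. A union bound over $u$ and $s$ completes the proof. ∎

For a nonempty legal word $v$, define
$$\chi_v(x)=\mathbf 1\{x\text{ ends in }v\}\sum_{j\text{ allowed}}\frac{(g(j|x)-\mu(j|v))^2}{\mu(j|v)},\qquad W(v)=\int\chi_v\,d\mu.$$
By (A1) and (A2), $\chi_v\le C\rho^{2|v|}$.

**Lemma B.3.** *Fix $\epsilon>0$. There is a constant $K$ such that the following holds w.h.p. For every legal $v$ with*
$$|v|\ge\epsilon\log n,\qquad n\mu(v)\ge n^\epsilon,\qquad nW(v)\le1,$$
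*no legal word $K$ levels below $v$ is a node.*

*Proof.* We may assume $|v|<D_n$. All words $u$ ending in $v$ have the same $b$ allowed successors. Let $P'_{e,u}$ be the estimated probability for this $b$-letter alphabet. Then
$$P_{e,u}=F(M_u)P'_{e,u},\qquad F(M)=\prod_{i=0}^{M-1}\frac{i+b/2}{i+m/2}\le\min\{1,CM^{-1/2}\}.$$
The factors increase with $i$, so $F(M)F(M')\le F(M+M')$.

Suppose a subtree $S$ rooted at $v$ contains a legal node $K$ levels down. Each of the $K$ nodes after $v$ on the path to it has a legal sibling. These siblings are the roots of disjoint subtrees, and by Lemma B.1(b) and (B.1) each has count at least $c^Kn^\epsilon/2$. Therefore,
$$\prod_{u\in S}P_{e,u}\le C_K\,n^{-K\epsilon/2}\prod_{u\in S}P'_{e,u}.$$
Put $P'_{w,v}=\sum_S\pi(S)\prod_{u\in S}P'_{e,u}$, summing over all subtrees rooted at $v$. By (2.3), the posterior probability that $v$ violates the claim is at most
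$$C_K\,n^{-K\epsilon/2}\,\frac{P'_{w,v}}{\beta P_{e,v}}. \tag{B.2}$$

It remains to bound the last ratio by a fixed power of $n$. Let
$$B_v=\prod_tg(X_t|X_{-\infty}^{t-1}),\qquad\bar B_v=\prod_t\mu(X_t|v),\qquad Q_v=\sum_t\chi_v(X_{-\infty}^{t-1}),$$
where $t$ ranges over the times $1\le t\le n$ preceded by $v$. Conditioning one step at a time shows that both
$$\frac{P'_{w,v}}{B_v}\qquad\text{and}\qquad\frac{B_v}{\bar B_v}\prod_t\big(1+\chi_v(X_{-\infty}^{t-1})\big)^{-1}$$
have mean 1. By Markov's inequality and Borel–Cantelli, a.s. for large $n$, both are at most $n^4$ for all the $O(n\log n)$ relevant words $v$. Thus $P'_{w,v}\le n^8e^{Q_v}\bar B_v$.

Since $|v|\ge\epsilon\log n$, we have $\chi_v\le n^{-c}$. By (A2), $\chi_v$ is uniformly within $n^{-2}$ of a function of $O(\log n)$ symbols with values in $[0,n^{-c}]$. Applying Lemma B.1(c) to $n^c$ times this function gives $Q_v\le nW(v)+o(1)\le2$ for all relevant $v$, a.s. for large $n$.

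Finally, (2.2) gives $P_{e,v}\ge m^{-1}n^{-(m-1)/2}\bar B_v$. So (B.2) is $O(n^{8+(m-1)/2-K\epsilon/2})$, which is $O(n^{-2})$ for large $K$. A union bound over $v$ completes the proof. ∎

### B.3 Completion of the proof

**Part (i).** The root is internal by Lemma B.2, because the existence of a forbidden pair implies $w(\lambda)>0$.

Consider the legal words $v$ with $n\mu(v)\le n^{2\epsilon}$ whose parents do not satisfy this inequality. For $\epsilon<1/4$, Lemma B.1(b) gives $n\mu(v)\ge cn^{2\epsilon}$ and $|v|\ge c\log n$, with $c$ independent of $\epsilon$. Hence, if $\epsilon$ is small,
$$nW(v)\le Cn^{2\epsilon}\rho^{2|v|}\le1,$$
and Lemma B.3 applies to all these $v$. For large $n$, a legal word with $n\mu(s)<n^\epsilon$ lies more than $K$ levels below one of them, so w.h.p. it is not a node. The bounds on $M_s$ follow from (B.1).

A $\mathrm{Beta}(\alpha,\alpha')$ variable is sub-Gaussian with variance proxy at most $1/(4(\alpha+\alpha'+1))$ (Marchal and Arbel, 2017). With (B.1) and a union bound, this shows that w.h.p.,
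$$\|\theta_s-\mu(\cdot|s)\|\le n^{-\epsilon/3}\quad\text{for all legal leaves }s. \tag{B.3}$$
In particular, $e_s\le n^{-\epsilon/3}$.

**Part (ii).** Fix $k$. If the leaf $s=s(x)$ has length at least $k$, then $\|\mu(\cdot|s)-g(\cdot|x)\|\le C\rho^k$ by (A2).

Now consider one of the finitely many legal words $s$ with $|s|<k$. If $w(u)>0$ for some legal $u$ ending in $s$, then $s$ is w.h.p. internal, by Lemma B.2. Otherwise $\mu(\cdot|u)=\mu(\cdot|s)$ for all such $u$, and (A2) gives $g(\cdot|x)=\mu(\cdot|s)$ for every legal $x$ ending in $s$.

By (B.3), the supremum in (ii) is therefore w.h.p. at most $C\rho^k+n^{-\epsilon/3}$. Since $k$ is arbitrary, (ii) follows.

**Part (iii).** For legal $s$ with $|s|\le a\log n$, and large $n$, we have $|s|<D_n$ and $nw(s)\ge cn^{1-a\log(1/\omega)}$. The exponent is positive, so Lemma B.2 applies.

**Part (iv).** By (A1), Pinsker's inequality and the chain rule for mutual information,
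$$W(v)\le C\sum_{u\text{ legal, ending in }v}w(u)\le C\sum_{i\ge0}b^i\omega^{|v|+i}\le C\omega^{|v|}.$$
So $nW(v)\le1$ for all legal $v$ of length $k=\lceil\log(Cn)/\log(1/\omega)\rceil$. By (i), those that are nodes also satisfy the other two conditions of Lemma B.3, after decreasing $\epsilon$ if necessary. Hence, w.h.p., all legal nodes have depth less than $k+K$. ∎
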